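# Global Reinforcement Learning with Positive Interactions: An Approximation Scheme without Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global Reinforcement Learning scores a whole trajectory by a set function and models synergies by supermodularity. Its existing guarantees for such rewards depend on curvature, and they are vacuous when the synergies are strong. We show that curvature can be dropped when states are sets of features and the admissible moves are closed under union and intersection. For every supermodular reward with values in $[0,1]$, monotone or not, and every fixed $\varepsilon>0$, we give a polynomial-time policy within $\varepsilon$ of the best non-Markovian policy. It needs only a value oracle and a simulator of the exogenous noise, which may be arbitrarily correlated over time. Equivalently, stochastic submodular minimization with an unbounded number of stages has an additive polynomial-time approximation scheme. Conversely, for every fixed family of states that violates the closure condition, some constant accuracy requires exponentially many queries.

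## 1 Introduction

Classic Reinforcement Learning (RL) adds up local rewards, so it cannot express that two decisions are worth more together than apart. Consider an agent that acquires instruments, reagents and intermediate compounds over time. A project pays off only when several of them are present, acquisitions share set-up costs, and prices and availability change at random. Both the synergies and the shared costs are *positive interactions*, and the net return is a supermodular function of the trajectory.

De Santi, Prajapat and Krause (2024) introduced Global RL (GRL) to study such objectives, and asked when it can be solved efficiently and approximately. For negative interactions, modelled by monotone submodular rewards, curvature-free approximations are now known (Rohwedder and Zenklusen, 2026). For monotone supermodular rewards of curvature $k$, the semi-gradient method of De Santi et al. loses at most a fraction $(2k-k^2)/(1-k)$ of the optimal return. This bound is vacuous for $k\ge0.39$, and a reward for completing two goals already has $k=1$. Their hardness discussion concerns unrestricted dynamics, which leaves the following question.

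> *Under which dynamics can arbitrarily strong positive interactions be optimized?*

Without noise there is a classical sufficient condition. If the admissible trajectories form a lattice, the problem is submodular minimization. With noise, a policy has a separate decision for each of exponentially many histories, and this argument gives only an exponential-time algorithm. We show that the condition remains sufficient. Our contributions are:

- An approximation scheme for every bounded supermodular reward under stochastic lattice dynamics, measured against the optimal non-Markovian policy (Theorem 1).
- A structural lemma that replaces an arbitrary submodular function by a random lower bound with bounded monotone parts (Section 5).
- A semi-gradient method whose number of nested simulations does not depend on the horizon or the dimension (Section 6).
- Guarantees for mixed interactions and for safety constraints (Corollary 2).
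- An exponential lower bound for every fixed state family that is not a lattice (Theorem 3).

All proofs are in the appendices.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $a^\pm=\max\{\pm a,0\}$. For $w\in\mathbb R^V$ and $X\subseteq V$, let $w(X)=\sum_{v\in X}w(v)$.

**Set functions.** A function $f$ is *submodular* if $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y$. It is *supermodular* if $-f$ is submodular.

**Lattices.** A *lattice* is a nonempty family of sets closed under union and intersection. Every lattice is described by a list of mandatory elements, forbidden elements, and implications $u\in X\Rightarrow v\in X$. Lattices are always given in this form.

**Semi-gradients.** The base polytope of a submodular $f:2^V\to\mathbb R$ is
$$\mathcal B(f)=\{b\in\mathbb R^V:\ f(\emptyset)+b(X)\le f(X)\text{ for all }X,\text{ with equality at }X=V\}.$$
Each of its points gives a modular lower bound $f(\emptyset)+b(\cdot)$ on $f$.

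We use two classical facts.

**(F1)** (Grötschel, Lovász and Schrijver, 1988.) A submodular function given by a value oracle can be minimized over a lattice in polynomial time. A vertex of a nonempty rational polytope can be found in polynomial time from a polynomial-time separation oracle.

**(F2)** (Edmonds, 1970; Lovász, 1983.) For submodular $f$ and $x\in[0,1]^V$,
$$\int_0^1 f(\{v:x_v\ge\theta\})\,d\theta=f(\emptyset)+\max_{b\in\mathcal B(f)}\langle b,x\rangle .$$

## 3 Global RL with Lattice Dynamics

Let $U$ be a finite set of features and $H$ the horizon. In round $t\in[H]$ the agent observes an input $z_t$ and then moves from $x_{t-1}$ to a state $x_t\subseteq U$. The state $x_0$ is fixed. The *scenario* $\xi=(z_1,\dots,z_H)$ has an arbitrary finitely supported law that the agent does not influence. A trajectory is identified with the set $\tau=\bigcup_t x_t\times\{t\}$ in the ground set $V=U\times[H]$. We put $n=|V|$.

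**Definition 1 (Lattice dynamics).** The move in round $t$ must satisfy $(x_{t-1},x_t)\in\mathcal E_t(z_1,\dots,z_t)$. The dynamics are *lattice dynamics* if each such relation is closed under componentwise union and intersection, and every reachable state has a successor.

For each scenario, the admissible trajectories then form a lattice $\mathcal C=\mathcal C(\xi)\subseteq2^V$.

The reward $F=F_\xi:2^V\to[0,1]$ is supermodular for each $\xi$, and may depend on $\xi$ in any way. Following De Santi et al., we measure a policy by its non-additive suboptimality gap
$$\mathcal R(\pi)=\mathcal J^\star-\mathbb E_\pi[F(\tau)],$$
where $\mathcal J^\star$ is the best expected return of a history-dependent policy.

**Access.** The algorithm can sample $z_t$ given any possible history $z_1,\dots,z_{t-1}$, obtain the description of $\mathcal E_t$, and evaluate $F_\xi(X)$. Reward values are rationals with a common denominator. Running times count oracle calls and omit a polynomial factor in the bit length of these values. The policy is computed online, and the stated time covers the whole episode.

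**Examples of dynamics.** Definition 1 allows irreversible acquisitions, prerequisites, lead times and random availability. Writing integers in unary, it allows bounds on coordinates and on their differences, such as king's moves on a grid under random wind. Noise that acts after a decision is modelled by an extra round with a forced move. The definition excludes cardinality budgets. It also excludes the one-hot encoding of unstructured states used by De Santi et al., for which Theorem 3 rules out an approximation scheme.

**Examples of rewards.** Several rewards from their Table 1 are supermodular when read on feature–time pairs:

- synergies $\sum_i|\tau\cap S_i|^\beta$ with $\beta\ge1$;
- goal completion $\mathbb 1\{S\subseteq\tau\}$;
- the safety indicator $\mathbb 1\{\tau\cap S=\emptyset\}$.

One may add any local reward, subtract any submodular cost, and rescale to $[0,1]$. Allowing non-monotone rewards is essential, since a monotone reward is maximized by always moving to the largest successor.

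## 4 Relation with Multistage Stochastic Optimization

Our problem is submodular minimization with $H$ stages of uncertainty. General sampling methods for multistage problems take time exponential in $H$ (Kearns, Mansour and Ng, 2002; Swamy and Shmoys, 2012).

One way around this is to run an iterative method on the whole scenario tree and evaluate it only where needed, by nested simulation. Chen and Goldberg (2018) do so for optimal stopping. Cetin, Chen and Goldberg (2025) treat packing problems with sparse columns. Zhang and Jaillet (2025) treat sums of convex stage costs with bounded Lipschitz constants. We use the same evaluation principle.

Its cost is exponential in the number of iterations. The last two works obtain a constant number for error $\varepsilon H$, in settings where each decision has bounded influence on an objective of order $H$. Under a global reward, each of the $n$ decisions may change the return by its whole range. The standard Euclidean bound for the convex extension in (F2) is of order $n/\varepsilon^2$ iterations, which again gives exponential time. We therefore need an iteration count that depends on $\varepsilon$ alone.

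## 5 Exploiting Structure in Positive Interactions

In this section the scenario is fixed. Define
$$\rho=\max_{X\subseteq V}F(X)\le1,\qquad f=4\rho-F .$$
The loss $f$ is submodular with values in $[3\rho,4\rho]$. The shift only serves to keep later quantities nonnegative.

The first lemma is a standard duality statement. It selects a semi-gradient that preserves the optimal value under given prices $W$.

**Lemma 1 (Certifying semi-gradient).** For every rational $W\in\mathbb R^V$ one can compute in polynomial time a vector $b\in\mathcal B(f)$ such that $m=f(\emptyset)+b(\cdot)$ satisfies $\min_{\mathcal C}(m-W)=\min_{\mathcal C}(f-W)$.

Ordinary semi-gradient methods discard the remainder $f-m$. We keep a quarter of it, in a form that can be optimized under uncertainty.

**Definition 2 (Split loss).** A *split loss* is a submodular function $\ell=Q+B$ in which $Q\ge0$ is nondecreasing and submodular, and $B\ge0$ is nonincreasing.

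**Lemma 2 (Split lower bound).** Let $b\in\mathcal B(f)$, $m=f(\emptyset)+b(\cdot)$ and $I\subseteq V$. Define
$$c(X)=\min\{(f-m)(Z):\ X\cap I\subseteq Z\subseteq X\cup I\},$$
$$\ell=m+c,\qquad Q(X)=c(X\cap I)+b^+(X),\qquad B=\ell-Q .$$
Then $\ell=Q+B$ is a split loss and $\ell\le f$. If $I$ is a uniformly random subset of $V$, then for every $X$,
$$\mathbb E_I[\ell(X)]\ge\tfrac34m(X)+\tfrac14f(X).$$

By (F1), $\ell$ and $Q$ can be evaluated in polynomial time.

Our method casts a vote, *in* or *out*, on each element, and the votes need not form an admissible trajectory. Fix an order of $V$ in which earlier rounds come first. The *repair* of a set of votes processes the elements in this order. It follows each vote, unless no successor of the current state agrees with that vote and with the decisions already made in this round. In that case it takes the opposite decision. Repair runs online in polynomial time and returns an admissible trajectory.

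**Lemma 3 (Repair).** Let $X$ be the set of elements voted in, and let $Y$ be its repair. If $Z^-,Z^+\in\mathcal C$ and $Z^-\subseteq X\subseteq Z^+$, then $Z^-\subseteq Y\subseteq Z^+$.

## 6 Semi-gradient Method with Price Balancing

A planner who knew the scenario could simply minimize $f$ over $\mathcal C$. However, scenarios with a common past would disagree about the present decision. Our method, Global Price Balancing (GPB), reduces this disagreement with scenario-dependent prices. The price of an element has conditional mean nearly zero when that element is decided, so prices hardly change the expected loss of any policy.

**Levels.** The parameters are integers $L\ge2$, $R$ and $N$. Put $\Gamma=2L$ and $K=L^2(L+1)$. For a split loss $\ell=Q+B$, define
$$g_{k,j}=(k+\Gamma j)\,\ell+2\Gamma(L+1-j)\,Q,\qquad 0\le k\le K,\quad 0\le j\le L+1 .$$
These functions are submodular, and
$$g_{k,j}-g_{k-1,j}=\ell,\qquad g_{k,j}-g_{k,j+1}=\Gamma(Q-B).\tag{1}$$
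Since $Q-B$ is nondecreasing, higher levels $j$ favour larger sets.

For a function $g$ on $\mathcal C$, the cost of including $v$ in hindsight is
$$\mu(g,v)=\min_{X\in\mathcal C,\ v\in X}g(X)-\min_{X\in\mathcal C,\ v\notin X}g(X),$$
where an empty minimum is $+\infty$.

**The computation in one scenario.** Each step of Algorithm 1 reads a *record*, which consists of a vote and two coefficients $\theta^+,\theta^-\in[0,1]$. We require $\theta^+=1$ if the vote is in, and $\theta^-=1$ if it is out. All subroutines are deterministic.

> **Algorithm 1: Prices in one scenario**
>
> **Input:** a scenario $\xi$, sets $I_1,\dots,I_R\subseteq V$, and a record for each step.
>
> Set $W_0=0$. For each *phase* $r=1,\dots,R$:
>
> 1. Obtain $m_r$ from Lemma 1 with prices $W_{r-1}$.
> 2. Obtain the split loss $\ell_r$ from Lemma 2 with $m_r$ and $I_r$, and form its functions $g_{k,j}$. Set $w=0$.
> 3. For each *sweep* $k=1,\dots,K$, each $v\in V$ in order, and each $j=1,\dots,L$, perform one *step*:
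>    - let $\bar\mu$ be $\mu(g_{k,j}-w,v)$ clipped to $[-4\Gamma,4\Gamma]$;
>    - add $u=\theta^+\bar\mu^+-\theta^-\bar\mu^-$ to $w(v)$.
> 4. Set $W_r=w/K$.

Let $X^r_{k,j}$ be the set of elements voted in at level $j$ during sweep $k$ of phase $r$. Let $Y^r_{k,j}$ be its repair.

**Choosing the records.** Number all sweeps consecutively by $s=1,\dots,RK$. We define processes $\mathcal P_s$ recursively. In round $t$, the process $\mathcal P_s$ outputs $z_t$ and the records of sweeps $1,\dots,s$ for the elements of round $t$. The process $\mathcal P_0$ is the input process.

A transition of $\mathcal P_s$ first makes a transition of $\mathcal P_{s-1}$, which reads only the history of $\mathcal P_{s-1}$. It then handles the steps of sweep $s$ that belong to this round, in order, as follows.

1. Independently $N$ times, simulate $\mathcal P_{s-1}$ from its current history to round $H$, and draw fresh independent uniform sets $I_1,\dots,I_R$.
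2. On each sample, run Algorithm 1 up to the present step and compute $\bar\mu$. This uses that sample's records for the earlier sweeps and the records already fixed for sweep $s$.
3. Let $\hat p$ and $\hat q$ be the sample means of $\bar\mu^+$ and $\bar\mu^-$. If $\hat p\le\hat q$, vote in and set $(\theta^+,\theta^-)=(1,\hat p/\hat q)$, with $0/0=1$. Otherwise vote out and set $(\theta^+,\theta^-)=(\hat q/\hat p,1)$. Round the coefficients down to multiples of $1/N$.

Up to clipping, the scenarios that lose a vote are compensated until they are indifferent, and those that win it pay for the compensation.

**The policy.** GPB draws $(k,j)$ uniformly from $[K]\times[L]$. It runs $\mathcal P_{RK}$ on the real inputs and plays $Y^R_{k,j}$. It evaluates Algorithm 1 only on simulated futures, so it is non-anticipative.

## 7 Approximation Guarantees and Hardness

### 7.1 How close is GPB to the best non-Markovian policy?

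Write $\bar\rho=\mathbb E[\max_{X\subseteq V}F_\xi(X)]\le1$.

**Theorem 1 (Approximation scheme).** Consider lattice dynamics and a supermodular reward $F_\xi:2^V\to[0,1]$. For all $\varepsilon,\delta\in(0,1)$, GPB with suitable parameters is a policy $\pi$ with
$$\mathcal R(\pi)\le\varepsilon\bar\rho+\delta$$
and running time $(2n/(\varepsilon\delta))^{O(\varepsilon^{-3}\log(2/\varepsilon))}$. If $\emptyset$ and $V$ are admissible in every scenario, then also $\mathcal R(\pi)\le2\varepsilon\mathcal J^\star+\delta$.

The proof combines Lemma 2 with the two statements below. The first is deterministic, and its error term $16\rho/L$ does not depend on $n$.

**Proposition 1 (One phase).** Fix a scenario, the sets $I_1,\dots,I_R$, and any records. In every phase $r$,
$$\frac1{KL}\sum_{k=1}^K\sum_{j=1}^L\ell_r(Y^r_{k,j})\le\Big(1+\frac2L\Big)\Big(\min_{\mathcal C}(\ell_r-W_r)+\frac{16\rho}{L}\Big)+\frac1{KL}\sum_e\Big(L+\frac32-j_e\Big)u_e .$$
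Here $e$ ranges over the steps of the phase, $j_e$ is the level of step $e$, and $u_e$ is its update.

For the analysis only, we run Algorithm 1 on the real scenario and the real records, with uniform sets $I_1,\dots,I_R$ drawn independently of each other and of everything else. Let $\mathcal G_t$ be generated by everything that GPB has observed or sampled through round $t$. It does not include these sets.

**Lemma 4 (Prices are nearly centred).** If $u$ is the update of a step whose element belongs to round $t$, then
$$\mathbb E\,\big|\mathbb E[u\mid\mathcal G_t]\big|\le16L/\sqrt N .$$

Theorem 1 also addresses two other objectives considered by De Santi et al.

**Corollary 2.** Under lattice dynamics, the following can be achieved in polynomial time for every fixed $\varepsilon>0$.

*(i) Mixed interactions.* Let $F=F_1+F_2$ take values in $[0,1]$, with an oracle for each part. Suppose that $F_1$ is normalized, monotone and submodular with curvature at most $\kappa$, and that $F_2\ge0$ is supermodular. Then we obtain a policy with $\mathcal R(\pi)\le\kappa\mathcal J^\star+\varepsilon$.

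*(ii) Safety.* Let $F$ be as in Theorem 1, and let $S_\xi\subseteq V$ be a given set of unsafe elements. Suppose that some policy meets $S_\xi$ with probability at most $p$. With high probability we obtain a policy that meets $S_\xi$ with probability at most $p+\varepsilon$, and whose return is at most $\varepsilon$ below that of every policy with risk at most $p$.

**Discussion.** No bound above involves supermodular curvature, the number of scenarios, or the number $2^{|U|}$ of states. The scheme has two main limitations. Its exponent is too large for practical use. Its error is measured against the range of $F$ on all subsets of $V$, including inadmissible ones. For this second reason it does not subsume general optimal stopping.

### 7.2 Hardness without the lattice condition

Fix a nonempty family of states $\mathcal S\subseteq2^U$. Consider the deterministic dynamics in which the agent may move to any state of $\mathcal S$ in every round.

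**Theorem 3 (Hardness).** If $\mathcal S$ is not a lattice, there is a constant $\varepsilon_0=\varepsilon_0(\mathcal S)>0$ with the following property. Every randomized algorithm that makes at most $e^{H/18}/12-1$ value queries has $\mathcal R(\pi)\ge\varepsilon_0$ for some supermodular $F:2^V\to[0,1]$.

If $\mathcal S$ is a lattice, Theorem 1 applies, even with random rewards. So in this family of problems, bounded supermodular GRL has an approximation scheme if and only if $\mathcal S$ is a lattice.

## 8 Related Work

**Global and submodular RL.** Prajapat et al. (2024) study submodular trajectory rewards. De Santi et al. (2024) add supermodular and mixed rewards, building on the semi-gradients of Iyer, Jegelka and Bilmes (2013) and the curvature analysis of Bai and Bilmes (2018). Their algorithm handles general dynamics, whereas ours restricts the dynamics and removes the curvature assumption. The results of Rohwedder and Zenklusen (2026) concern monotone submodular rewards.

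**Multistage optimization.** The closest algorithmic results are those in Section 4. Cetin et al. (2025) also treat online independent set in bipartite graphs of bounded degree, following a value-estimation result of Chen (2021). If each vertex arrives with its side and its edges to earlier vertices, complementing one side gives lattice dynamics and a local reward. Theorem 1 then applies with no degree bound, although it is slower than their method. We know of no earlier approximation scheme for general submodular losses with an unbounded number of stages.

**Origins of the techniques.** Monotonicity of minimizers on lattices is due to Topkis (1978). Prices with conditional mean zero are the multipliers of Rockafellar and Wets (1991), and a case of the information relaxations of Brown, Smith and Sun (2010). Our step resembles the cost balancing of Levi et al. (2007) and the min-marginal averaging of Kolmogorov (2006). The levels play the role of labels in push–relabel algorithms (Goldberg and Tarjan, 1988). The factor $1/4$ in Lemma 2 is akin to the random-set bound of Feige, Mirrokni and Vondrák (2011). Exact decompositions into monotone submodular parts can fail on infinite ground sets (Bérczi et al., 2024), which motivates our approximate substitute. Theorem 3 adapts the hidden-set construction of Svitkina and Fleischer (2011).

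## 9 Conclusion

Under lattice dynamics, every bounded supermodular reward can be optimized to any fixed additive accuracy in polynomial time, whatever the horizon and the correlations in the noise. The method alternates between a semi-gradient, a split lower bound, and a bounded number of price-balancing sweeps. It remains open whether the running time can also be polynomial in $1/\varepsilon$.

## Appendix A: Proofs for Section 5

**Proof of Lemma 1.** Let $P$ be the convex hull of the indicator vectors of $\mathcal C$, and let $a=\min_{\mathcal C}(f-W)$. For $x\in P$ and $\theta\in(0,1]$, the set $\{v:x_v\ge\theta\}$ satisfies the conditions that describe $\mathcal C$, so it lies in $\mathcal C$. By (F2) and the minimax theorem,
$$a=\min_{x\in P}\max_{b\in\mathcal B(f)}\big(f(\emptyset)+\langle b-W,x\rangle\big)=\max_{b\in\mathcal B(f)}\min_{X\in\mathcal C}\big(f(\emptyset)+b(X)-W(X)\big).$$
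Hence the polytope of those $b\in\mathcal B(f)$ with $f(\emptyset)+b(X)-W(X)\ge a$ for all $X\in\mathcal C$ is nonempty. Each of its points has the required property. Both families of constraints can be separated by submodular minimization, so (F1) finds a vertex. ∎

**Proof of Lemma 2.** Put $h=f-m\ge0$, and let $V_+$ be the set of elements on which $b$ is positive. Then
$$b^+(V)=b(V_+)\le f(V_+)-f(\emptyset)\le\rho,$$
$$b^-(V)=b(V_+)-b(V)\le f(V_+)-f(V)\le\rho .$$
Therefore $h(X)=f(X)-f(\emptyset)-b(X)\le2\rho$. Taking $Z=X$ in the definition of $c$ gives $0\le c\le h$, so $\ell\le f$.

*Submodularity.* If $Z$ and $Z'$ attain $c(X)$ and $c(X')$, then $Z\cup Z'$ is feasible for $X\cup X'$ and $Z\cap Z'$ is feasible for $X\cap X'$. Since $h$ is submodular, so is $c$. It follows that $\ell$ and $Q$ are submodular.

*Monotonicity.* The value $c(X\cap I)$ is a minimum over $X\cap I\subseteq Z\subseteq I$, so it is nondecreasing in $X$. Thus $Q$ is nondecreasing and nonnegative.

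Next we show that $c(X)-c(X\cap I)$ is nonincreasing. Adding an element $v\notin I$ to $X$ enlarges the feasible range for $c(X)$ and leaves $c(X\cap I)$ unchanged. Adding an element $v\in I$ raises $c(X)$ by no more than it raises $c(X\cap I)$, by submodularity. Hence
$$B(X)=c(X)-c(X\cap I)+f(\emptyset)-b^-(X)$$
is nonincreasing. It is at least $-2\rho+3\rho-\rho=0$.

*Expectation.* Fix $X$ and write $\bar X=V\setminus X$. For $A\subseteq X$ and $D\subseteq\bar X$, let
$$\gamma(A,D)=\min\{h(Z):A\subseteq Z,\ Z\cap D=\emptyset\}.$$
Because $h$ is nonnegative and submodular, both $h(Z\cup Z')$ and $h(Z\cap Z')$ are at most $h(Z)+h(Z')$. Taking unions of minimizers shows that $\gamma$ is subadditive in $A$. Taking intersections shows that it is subadditive in $D$. Consequently
$$h(X)=\gamma(X,\bar X)\le\gamma(A,D)+\gamma(X\setminus A,D)+\gamma(A,\bar X\setminus D)+\gamma(X\setminus A,\bar X\setminus D).$$
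Take $A=X\cap I$ and $D=\bar X\setminus I$. These are independent uniform subsets of $X$ and $\bar X$, so the four terms have the same law. The first term is $c(X)$. Thus $\mathbb E_I[c(X)]\ge h(X)/4$, which is the claim. ∎

**Proof of Lemma 3.** We use induction along the order of $V$. Suppose that the decisions before $v$ lie between those of $Z^-$ and $Z^+$. They extend to some $Y'\in\mathcal C$, because every reachable state has a successor. The set $Y''=(Y'\cup Z^-)\cap Z^+$ is admissible, makes the same decisions before $v$, and lies between $Z^-$ and $Z^+$.

If the repair follows the vote on $v$, its decision agrees with $X$. Otherwise only one decision is feasible, and that decision agrees with $Y''$. In both cases it lies between the decisions of $Z^-$ and $Z^+$. ∎

## Appendix B: Analysis of One Phase

We fix a scenario and a phase and drop the index $r$. All minimizers are taken over $\mathcal C$.

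**Lemma 5.** The value $\mu(g_{k,j}-w,v)$ is nonincreasing in $j$ and in every coordinate of $w$.

**Proof.** By (1), it suffices to prove $\mu(g',v)\le\mu(g,v)$ when $g'$ is submodular and $g-g'$ is nondecreasing. If $v$ is mandatory or forbidden in $\mathcal C$, both sides are equal. Otherwise let $X$ minimize $g$ among the sets containing $v$, and let $Y$ minimize $g'$ among the sets avoiding $v$. Then
$$\mu(g',v)\le g'(X\cup Y)-g'(Y)\le g'(X)-g'(X\cap Y)\le g(X)-g(X\cap Y)\le\mu(g,v).\qquad∎$$

**Lemma 6.** Let $w'\ge w''$ and $\Delta=\|w'-w''\|_1$. If $A$ minimizes $g_{k,j}-w'$ and $Z$ minimizes $g_{k,j+1}-w''$, then
$$Q(A)\le Q(Z)+\Delta/\Gamma,\qquad B(Z)\le B(A)+\Delta/\Gamma .$$

**Proof.** Optimality of $A$ gives
$$g_{k,j}(A)-g_{k,j}(A\cap Z)\le w'(A\setminus Z).$$
Optimality of $Z$ and submodularity give
$$w''(A\setminus Z)\le g_{k,j+1}(A\cup Z)-g_{k,j+1}(Z)\le g_{k,j+1}(A)-g_{k,j+1}(A\cap Z).$$
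Adding these inequalities and using (1), we obtain
$$\big[Q(A)-Q(A\cap Z)\big]+\big[B(A\cap Z)-B(A)\big]\le\Delta/\Gamma .$$
Both brackets are nonnegative, so each is at most $\Delta/\Gamma$. The claims follow from $Q(A\cap Z)\le Q(Z)$ and $B(Z)\le B(A\cap Z)$. ∎

**Proof of Proposition 1.** Let $w_k$ be the price vector after sweep $k$, with $w_0=0$. Let $M_k$ be the sum of $|u_e|$ over the steps of sweep $k$. For $0\le j\le L+1$, let $Z_{k,j}$ minimize $g_{k,j}-w_{k-1}$.

*Step 1: if prices move little, the votes are good.* We claim that for $j\in[L]$,
$$\ell(Y_{k,j})\le Q(Z_{k,j+1})+B(Z_{k,j-1})+M_k/\Gamma.\tag{2}$$
If $M_k\ge4\Gamma$, this follows from $\ell\le4$ and $Q,B\ge0$. So assume $M_k<4\Gamma$.

Consider the step $(k,v,j)$, and let $\mu$ be its unclipped marginal before the update. After the update the marginal is $\mu-u$. Suppose that the vote is in.

- If $\mu>0$, then $u=\min\{\mu,4\Gamma\}$. Since $u\le M_k<4\Gamma$, we have $u=\mu$.
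- If $\mu\le0$, then $\mu\le u\le0$.

So the marginal is at most $0$ just after a vote in. By symmetry, it is at least $0$ just after a vote out.

Let $w^\uparrow$ be $w_{k-1}$ plus all positive updates of sweep $k$. Let $w^\downarrow$ be $w_{k-1}$ plus all negative updates of that sweep. Every price vector that occurs during the sweep lies between $w^\downarrow$ and $w^\uparrow$. By Lemma 5,
$$\mu(g_{k,j}-w^\uparrow,v)\le0\ \text{ for }v\in X_{k,j},\qquad\mu(g_{k,j}-w^\downarrow,v)\ge0\ \text{ for }v\notin X_{k,j}.$$

The minimizers of a submodular function are closed under union and intersection. Let $Z^+$ be the largest minimizer of $g_{k,j}-w^\uparrow$, and let $Z^-$ be the smallest minimizer of $g_{k,j}-w^\downarrow$. The last display gives $Z^-\subseteq X_{k,j}\subseteq Z^+$. By Lemma 3 the same inclusions hold for $Y_{k,j}$, so
$$\ell(Y_{k,j})\le Q(Z^+)+B(Z^-).$$
Lemma 6, applied to the pairs $(Z^+,Z_{k,j+1})$ and $(Z_{k,j-1},Z^-)$, yields
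$$Q(Z^+)\le Q(Z_{k,j+1})+\|w^\uparrow-w_{k-1}\|_1/\Gamma,$$
$$B(Z^-)\le B(Z_{k,j-1})+\|w_{k-1}-w^\downarrow\|_1/\Gamma .$$
The two norms add up to $M_k$, which proves (2).

Summing (2) over $j$, and using $Q,B\ge0$ and $\Gamma=2L$, gives
$$\sum_{j=1}^L\ell(Y_{k,j})\le\sum_{j=0}^{L+1}\ell(Z_{k,j})+\frac{M_k}2.\tag{3}$$

*Step 2: a potential pays for both terms in (3).* Define
$$\Phi_k(w)=\sum_{i=0}^{L+1}\min_{\mathcal C}(g_{k,i}-w).$$
Bounding the minima in $\Phi_{k-1}(w_{k-1})$ by their values at the sets $Z_{k,i}$, and using (1), gives
$$\Phi_k(w_{k-1})-\Phi_{k-1}(w_{k-1})\ge\sum_{i=0}^{L+1}\ell(Z_{k,i}).\tag{4}$$

Now consider a step $(k,v,j)$ with update $u$. Write $\mu_i=\mu(g_{k,i}-w,v)$ for the marginals just before it. By Lemma 5 they are nonincreasing in $i$.

- If $u>0$, then $u\le\mu_j\le\mu_i$ for all $i\le j$, so the minima at these levels do not change. Each of the other $L+1-j$ minima falls by at most $u$.
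- If $u<0$, then $\mu_i\le\mu_j\le u$ for all $i\ge j$, so each of these $L+2-j$ minima rises by exactly $|u|$. The other minima do not fall.

In both cases, and trivially when $u=0$, the step changes $\Phi_k$ by at least
$$\frac{|u|}2-\Big(L+\frac32-j\Big)u.\tag{5}$$

We sum (4) over all sweeps and (5) over all steps. With (3) and $\Phi_0(0)\ge0$, this gives
$$\sum_{k=1}^K\sum_{j=1}^L\ell(Y_{k,j})\le\Phi_K(w_K)+\sum_e\Big(L+\frac32-j_e\Big)u_e .$$

*Step 3: the final potential.* Since $0\le Q\le\ell\le4\rho$, every level satisfies
$$g_{K,i}\le K\ell+8\Gamma(L+1)\rho=K(\ell+16\rho/L).$$
As $w_K=KW$, it follows that
$$\Phi_K(w_K)\le(L+2)K\Big(\min_{\mathcal C}(\ell-W)+\frac{16\rho}L\Big).$$
Dividing by $KL$ completes the proof. ∎

## Appendix C: Proofs for Section 7.1

**Proof of Lemma 4.** Let the step belong to sweep $s$. Given everything generated before its samples are drawn, the $N$ sampled values of $\bar\mu$ are independent with a common law $\Lambda$.

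The real value of $\bar\mu$ is the same function of three objects: the complete path of $\mathcal P_{s-1}$, the sets $I_1,\dots,I_R$, and the earlier records of sweep $s$. Those earlier records are already fixed. The future transitions of $\mathcal P_{s-1}$ read only its own history, and the sets $I_1,\dots,I_R$ are independent of the rest. Hence the real value also has conditional law $\Lambda$ given $\mathcal G_t$.

Let $p$ and $q$ be the means of the positive and negative parts under $\Lambda$. The coefficients are $\mathcal G_t$-measurable, so
$$\mathbb E[u\mid\mathcal G_t]=\theta^+p-\theta^-q .$$
Both parts take values in $[0,8L]$, so each has standard deviation at most $4L$. Therefore $\mathbb E|\hat p-p|$ and $\mathbb E|\hat q-q|$ are at most $4L/\sqrt N$. The choice of coefficients ensures $|\theta^+\hat p-\theta^-\hat q|\le8L/N$. The triangle inequality gives the bound $8L/\sqrt N+8L/N\le16L/\sqrt N$. ∎

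**Proof of Theorem 1.** Put $\nu=16nL(L+1)/\sqrt N$. Call a random set $X$ *adapted* if $\{v\in X\}\in\mathcal G_t$ whenever $v$ belongs to round $t$. All the sets $Y^r_{k,j}$ are adapted. So is the trajectory $X^\star$ of a deterministic optimal policy, which exists by backward induction.

A phase has $KnL$ steps, and $W_r(X)=K^{-1}\sum_eu_e\mathbb 1\{v_e\in X\}$, where $v_e$ is the element of step $e$. By Lemma 4,
$$|\mathbb E\,W_r(X)|\le\nu\quad\text{for every adapted }X.\tag{6}$$
By the same lemma, the last term in Proposition 1 has expectation at most $\nu$.

Define
$$\mathrm{OPT}=\mathbb Ef(X^\star),\qquad D_r=\mathbb E\min_{\mathcal C}(f-W_r),\qquad P_r=\frac1{KL}\sum_{k,j}\mathbb Ef(Y^r_{k,j}).$$
Each $Y^r_{k,j}$ is the trajectory of a non-anticipative policy, so $P_r\ge\mathrm{OPT}$. Also $\mathcal R(\pi)=P_R-\mathrm{OPT}$. From $3\rho\le f\le4\rho$ and (6) we get
$$D_0\ge3\bar\rho,\qquad\mathrm{OPT}\le4\bar\rho,\qquad D_r\le\mathrm{OPT}+\nu.\tag{7}$$

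*Upper bound on the split loss.* Take expectations in Proposition 1, and use $\ell_r\le f$, $L\ge2$ and (7):
$$\frac1{KL}\sum_{k,j}\mathbb E\,\ell_r(Y^r_{k,j})\le\Big(1+\frac2L\Big)\Big(D_r+\frac{16\bar\rho}L\Big)+\nu\le D_r+\frac{40\bar\rho}L+2\nu.\tag{8}$$

*Lower bound on the split loss.* Let $Y=Y^r_{k,j}$. The scenario, $Y$ and $m_r$ are determined by the inputs, the records and $I_1,\dots,I_{r-1}$. They are therefore jointly independent of $I_r$, and Lemma 2 gives
$$\mathbb E\,\ell_r(Y)\ge\tfrac34\mathbb E\,m_r(Y)+\tfrac14\mathbb Ef(Y).$$
Since $Y\in\mathcal C$, Lemma 1 gives $m_r(Y)\ge\min_{\mathcal C}(f-W_{r-1})+W_{r-1}(Y)$. By (6), $\mathbb E\,m_r(Y)\ge D_{r-1}-\nu$. Combining this with (8), we obtain
$$\tfrac14P_r+\tfrac34D_{r-1}\le D_r+\eta,\qquad\text{where }\eta=\frac{40\bar\rho}L+3\nu.\tag{9}$$

*Contraction.* Since $P_r\ge\mathrm{OPT}$, inequality (9) implies
$$\mathrm{OPT}-D_r\le\tfrac34(\mathrm{OPT}-D_{r-1})+\eta .$$
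With (7), this gives $\mathrm{OPT}-D_r\le(3/4)^r\bar\rho+4\eta$. Applying (9) once more with $r=R$,
$$P_R-\mathrm{OPT}\le4(D_R-\mathrm{OPT})+3(\mathrm{OPT}-D_{R-1})+4\eta\le4\Big(\frac34\Big)^R\bar\rho+\frac{640\bar\rho}L+52\nu .$$
The right side is at most $\varepsilon\bar\rho+\delta$ for
$$R=\Big\lceil\log_{4/3}\frac8\varepsilon\Big\rceil,\qquad L=\Big\lceil\frac{1280}\varepsilon\Big\rceil,\qquad N=\Big\lceil\Big(\frac{832\,nL(L+1)}\delta\Big)^2\Big\rceil .$$

*Relative bound.* Nonnegativity and supermodularity give
$$F(X)\le F(X)+F(V\setminus X)\le F(\emptyset)+F(V).$$
If $\emptyset$ and $V$ are always admissible, each is the trajectory of a policy. Hence $\bar\rho\le2\mathcal J^\star$.

*Running time.* A run of Algorithm 1 makes $R$ calls to Lemma 1 and $RKnL$ steps. Each step needs two submodular minimizations over lattices, with an oracle that runs in polynomial time.

All numbers have polynomial length. Indeed, a step multiplies the common denominator by at most $N$, and the end of a phase multiplies it by $K$. The vertex in Lemma 1 multiplies it by at most $n!$, because the constraint matrix has entries in $\{0,\pm1\}$. So a run takes time polynomial in $n$, $L$, $R$ and $\log N$.

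A transition of $\mathcal P_s$ uses at most $1+nLN$ transitions of $\mathcal P_{s-1}$ and at most $nLN$ runs of Algorithm 1. An episode therefore costs $(2+nLN)^{RK}$ times a polynomial. Since $RK=O(\varepsilon^{-3}\log(2/\varepsilon))$, the theorem follows. ∎

**Proof of Corollary 2.** (i) Let $q(X)=\sum_{v\in X}\big(F_1(V)-F_1(V\setminus\{v\})\big)$. Curvature at most $\kappa$ means that the term for $v$ is at least $(1-\kappa)F_1(\{v\})$. Submodularity then gives $(1-\kappa)F_1\le q\le F_1$. So $q+F_2$ is supermodular and lies between $(1-\kappa)F$ and $F$. Apply Theorem 1 to it.

(ii) The function $A(\tau)=\mathbb 1\{\tau\cap S_\xi=\emptyset\}$ is supermodular. Let $\pi^\circ$ be a best policy with $\mathbb EA\ge1-p$, and put $\alpha=\varepsilon/4$. For each $\lambda$ in a grid on $[0,1]$ with spacing at most $\alpha$, Theorem 1 gives a policy with gap at most $\alpha$ for the reward $\lambda F+(1-\lambda)A$.

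For every $\lambda\in[0,1]$, the policy of the nearest grid point is then at most $2\alpha$ worse than $\pi^\circ$ on this reward. By the minimax theorem, some mixture of the grid policies is at most $2\alpha$ worse than $\pi^\circ$ on both $F$ and $A$.

By simulation, estimate both values of every grid policy to within $\alpha$, with high probability. Solve the linear program that maximizes the estimated return of a mixture subject to estimated safety at least $1-p-3\alpha$. The mixture above is feasible. So the solution has true safety at least $1-p-4\alpha$, and its true return is at most $4\alpha$ below that of $\pi^\circ$. ∎

## Appendix D: Computational Hardness

**Proof of Theorem 3.** Complementing all features preserves supermodularity and exchanges union with intersection. We may therefore assume that $x,y\in\mathcal S$ and $x\cup y\notin\mathcal S$. These two sets are incomparable, so we can choose $a\in x\setminus y$ and $a'\in y\setminus x$.

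The family $\mathcal D=\{x\cap y,\ x,\ y,\ x\cup y\}$ is a lattice. For $s\subseteq U$, let $d(s)$ count the conditions in a fixed description of $\mathcal D$ that $s$ violates. The indicator of each violation is submodular. So $d$ is submodular, vanishes exactly on $\mathcal D$, and is bounded by a constant $d_{\max}$.

For $X\subseteq V$, let $X_t$ be its set of features in round $t$, and let $X^\circ=X\cap(\{a,a'\}\times[H])$. Let $T$ contain exactly one of $(a,t)$ and $(a',t)$ for each $t$, chosen uniformly and independently. Define
$$\phi_0(X)=\min\{H,|X^\circ|\},$$
$$\phi_T(X)=\min\big\{H,\ |X^\circ\setminus T|+\min\{|X^\circ\cap T|,2H/3\}\big\}.$$
Both are truncations of monotone submodular functions, so both are submodular. Hence the functions
$$\tilde F_\bullet(X)=|X^\circ|-\phi_\bullet(X)-\sum_{t=1}^Hd(X_t),\qquad\bullet\in\{0,T\},$$
are supermodular, with values in $[-d_{\max}H,2H]$.

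A state of $\mathcal S$ that contains both $a$ and $a'$ lies outside $\mathcal D$. So every admissible $X$ satisfies
$$\tilde F_0(X)=(|X^\circ|-H)^+-\sum_td(X_t)\le0 .$$
In contrast, choosing $x$ or $y$ in each round according to $T$ gives an admissible trajectory with $\tilde F_T=H/3$.

Fix $X$. If $\phi_T(X)\ne\phi_0(X)$, then
$$|X^\circ\setminus T|+\frac{2H}3<\min\{H,|X^\circ|\}\le\frac{H+|X^\circ|}2 ,$$
so $|X^\circ\setminus T|<|X^\circ|/2-H/6$. The left side is a sum of $H$ independent variables in $[0,1]$, and its mean is $|X^\circ|/2$. By Hoeffding's inequality, this event has probability at most $e^{-H/18}$.

Fix the algorithm's random bits and run it on $\tilde F_0$, counting its final trajectory as one more query. With probability at least $11/12$ over $T$, all answers agree with $\tilde F_T$. In that case the run on $\tilde F_T$ is identical and earns at most $0$. Otherwise it earns at most $2H$.

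The expected return is thus at most $H/6$, so for some $T$ the expected gap is at least $H/6$. Rescaling all the functions by the affine map from $[-d_{\max}H,2H]$ onto $[0,1]$ proves the theorem with $\varepsilon_0=1/(6(2+d_{\max}))$. ∎
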